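\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Frontier estimation with prescribed bias and minimal variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the conditional variance of a frontier estimator can be when its conditional bias is prescribed. The frontier is $\beta$-H\"older on $\R^d$, and the conditional survival function vanishes there with a known exponent $\gamma$. When $d>2(1-\gamma)\min(\beta,1)$, which includes the uniform case, a local polynomial regression on suitably transformed data has the smallest order of variance among all estimators, at every level of bias. For the other values of $(d,\beta,\gamma)$ the minimal variance is found up to logarithmic factors. New power laws appear, and for very sharp frontiers the bias can be reduced by a power of $n$ at only a logarithmic cost in variance.
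\end{abstract}

\section{Introduction}

Consider $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $\R^d\times\R$ such that
\begin{equation}\label{model}
\PP(Y>y/X=t)=\left(1-y/g(t)\right)^{\gamma},\qquad 0\le y\le g(t).
\end{equation}
The exponent $\gamma>0$ is known, and the \textit{frontier} $g$ is to be estimated at a point $x$. We write $\mathcal X=(X_1,\dots,X_n)$ for the design.

For $d=1$ and $\gamma=1$, the uniform case, Girard and Jacob~\cite{GJ09} fit a local polynomial of degree $k$ and bandwidth $h$ to the data $(p+1)Y_i^p$. For a $C_{k+1}$ frontier they obtain a conditional bias $O_P(h(hp)^k)$ and a conditional variance $O_P(1/(nhp))$, under conditions which force $hp\to0$ and $p=o(\sqrt n)$. Kernel estimators built on high powers are studied in~\cite{GJ08} and, for general $\gamma$, in~\cite{GGS}. For a $\beta$-H\"older frontier and $\gamma<2$, the minimax rate is
\[
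\eps=\tau^\beta,\qquad\text{where }\tau=n^{-1/(\gamma\beta+d)},
\]
and it is reached by polynomials enveloping the data, see~\cite{KT,HPT,HPS,JMR,DNS}.

The minimax rate does not tell which pairs of bias and variance are attainable. Low~\cite{Low} answered this question for the Gaussian white noise model. For frontiers, the closest results we know of concern $d=\gamma=1$ and low smoothness. In the Poisson version of the model with $\beta<1$, Derumigny and Schmidt-Hieber~\cite{DSH} show that an estimator with the minimax rate must have worst-case squared bias and variance both of order $\eps^2$. Rei\ss{} and Selk~\cite{RS} construct unbiased estimators of $\int gw$ for $\beta\le1$, in the Poisson and exponential models. Taking a kernel for $w$ gives the analogue of our Theorem~\ref{th1} in that case.

Here we treat all $d$, $\beta$, $\gamma$ and all levels of bias. Let $\mathcal V_n(b)$ be the least worst-case conditional variance of an estimator whose conditional bias is at most $b$ on a H\"older ball. Under the condition
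\begin{equation}\label{R}
d>2(1-\gamma)(\beta\wedge1),
\end{equation}
which holds as soon as $d\ge2$ or $\gamma>1/2$, we prove that
\begin{equation}\label{law}
\mathcal V_n(b)\asymp\frac1{n\,b^{d/\beta}\,p^*},\qquad\text{where}\quad
p^*=\begin{cases}\eps^{\gamma-2}&\text{if }\gamma<2,\\ \log n&\text{if }\gamma=2,\\ 1&\text{if }\gamma>2.\end{cases}
\end{equation}
In the setting of~\cite{GJ09}, the optimal estimator has bias $O(h^{k+1})$ and variance $O(1/(nhp^*))$ with $p^*=n^{(k+1)/(k+2)}$.

When the inequality in~(\ref{R}) is reversed, (\ref{law}) is false for small $b$. Put
\begin{equation}\label{kappa}
\beta_j=j\wedge\beta,\qquad \kappa_j=(j+1)(d+\gamma\beta_j)-2\beta_j,\qquad
\kappa=\min_{0\le j\le\lceil\beta\rceil}\kappa_j .
\end{equation}
For every $\gamma<2$ and $b\le\eps$ we show that $\mathcal V_n(b)$ equals $\eps^2(\eps/b)^{\kappa_+/\beta}$ up to logarithmic factors, with $\kappa_+=\max(\kappa,0)$. The exponent $\kappa_0=d$ is that of~(\ref{law}). The exponent $\kappa_j$ comes from an estimator which uses $j+1$ observations at a time.

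Section~\ref{preli} introduces a pilot estimator and the transformation of the data. The upper bounds are proved in Section~\ref{condi}, and the matching lower bounds in Section~\ref{general}. Two examples are worked out in Section~\ref{examples}. The appendices contain the main Hellinger bound and the auxiliary lemmas.

\section{Preliminary results}\label{preli}

We assume that $X$ has a density bounded away from $0$ and $\infty$ on a neighborhood of $x$. Let $\beta>0$ and $k=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the sum of the supremum norms of the derivatives of order $0,\dots,k$ and of the $(\beta-k)$-H\"older seminorms of those of order $k$. For $0<g_{\min}<L$, set
\[
\mathcal G=\{g:\ g\ge g_{\min},\ \|g\|_\beta\le L\}.
\]
The bandwidth $h=h_n$ is only required to satisfy
\[
H:\qquad h\to0,\qquad nh^d\to\infty .
\]
The letters $c,C$ denote positive constants which do not depend on $n$, $h$ or $g\in\mathcal G$. Note that $n\tau^d=\eps^{-\gamma}$, so that
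\begin{equation}\label{ident}
1/(nh^dp^*)=\eps^2(\tau/h)^d\qquad\text{if }\gamma<2.
\end{equation}
For $j\ge1$ we have $\kappa_j-d=jd-\beta_j(2-(j+1)\gamma)$ and $\beta_j\le j\beta_1\le j$. Hence (\ref{R}), which reads $\kappa_1>d$, implies $\kappa_j>d$ for all $j\geq1$. Moreover,
\begin{equation}\label{small}
\kappa_j<d\quad\Longrightarrow\quad d=1\ \text{ and }\ (j+1)\gamma<1 .
\end{equation}

Split $\{1,\dots,n\}$ into two halves $I_1$ and $I_2$. The \textit{cells} are the cubes $x+2\tau\nu+[-\tau,\tau)^d$, $\nu\in\mathbb Z^d$, contained in the above neighborhood. Let $w_i(r)$, $i\in I_2$, be the weights of the local polynomial estimator of degree $k$ at $x$, with the uniform kernel on $\{|t-x|<r\}$, see~\cite{FG}. They vanish outside this ball, and $\sum_iw_i(r)P(X_i)=P(x)$ if $\deg P\le k$.

\begin{proposition}\label{design}
Suppose $H$ holds and fix an integer $M$. With probability tending to one:
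\begin{itemize}
\item[(a)] $\#\{i:|X_i-x|\le r\}\le Cnr^d$ for $h\le r\le h\vee\tau$;
\item[(b)] the weights exist and $|w_i(r)|\le C/(nr^d)$ for $r=8^lh\le h\vee\tau$, $l\ge0$;
\item[(c)] each of the $M^d$ congruent subcubes of each cell contains between $c\eps^{-\gamma}$ and $C\eps^{-\gamma}$ design points from each half of the sample;
\item[(d)] if $d=1$, $[x+r,x+3r/2]$ contains at least $cnr$ design points from $I_2$, for $r=2^{-l}\tau\ge2^{-k-1}h$, $l\geq1$.
\end{itemize}
\end{proposition}

\begin{proof}
The Gram matrix of the monomials in $(X_i-x)/r$, divided by $nr^d$, has expectation at least $c$ times the identity, and its entries have variance $O(1/(nr^d))$. The counts in (a) and (d), divided by $nr^d$, obey the same variance bound. By Chebyshev's inequality, a failure at scale $r$ has probability $O(1/(nr^d))$. The sum over geometric scales is $O(1/(nh^d))$, and (a) extends to intermediate radii by monotonicity. Property (c) follows from Chernoff's bound, since $\eps^{-\gamma}$ is a positive power of $n$.
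\end{proof}

From now on the design is fixed and has these properties, $n$ is large, and all probabilities are conditional on $\mathcal X$. On each cell $Q$, let $\widetilde g$ be the polynomial of degree at most $k$ which minimizes $\int_QP$ subject to $P(X_i)\ge Y_i$ for $i\in I_1$, $X_i\in Q$. Ties are broken by least $L^2(Q)$ norm. Estimators of this kind, and bounds like the next one, are due to~\cite{KT,JMR,DNS}.

\begin{proposition}\label{pilot}
The variables $R_Q=\sup_Q|g-\widetilde g|/\eps$ are independent and satisfy $\PP(R_Q>t)\le C\exp(-ct^\gamma)$. Let $R$ be the one attached to the cell containing $x$, and let $D(z)=(g-\widetilde g)(x+\tau z)$. Then $\|D\|_\beta\le C\eps(1+R)$ on $[-1,1)^d$.
\end{proposition}

\begin{proof}
A shifted Taylor polynomial $P_0$ satisfies $0\le P_0-g\le C\eps$ on $Q$, so it is feasible. Let $P$ be feasible with $\int_QP\le\int_QP_0$, and put $F=P-P_0$. Let $\Delta$ be the maximum over the subcubes of the smallest gap $g(X_i)-Y_i$, $i\in I_1$, in the subcube. Then $F\ge-\Delta-C\eps$ at some point of each subcube. By equivalence of norms on polynomials, with $C'$ depending only on $k$ and $d$, and because $\int_QF\le0$,
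\[
\sup_Q|F|\le \frac{C'}{|Q|}\int_Q|F|\le2C'\sup_QF_-\le2C'\Big(\Delta+C\eps+\frac{C'}M\sup_Q|F|\Big).
\]
Fixing $M\ge4C'^2$ gives $\sup_Q|F|\le C(\Delta+\eps)$. Thus the minimizer exists and $R_Q\le C(1+\Delta/\eps)$. Since $\PP(g(X_i)-Y_i>u)\le\exp(-(u/L)^\gamma)$, the tail bound follows from (c). Different cells use different observations. Finally, $D$ is the sum of a rescaled Taylor remainder, of norm at most $C\eps$, and of a polynomial bounded by $C\eps(1+R)$.
\end{proof}

We now define the transformation, for $\gamma\le2$. Fix $\mu\in C^\infty(\R)$ supported in $[-2,2]$, with $\mu(u)=u$ on $[-1,1]$ and $|\mu(u)|\le|u|$. Put $\mu_\delta(u)=\delta\mu(u/\delta)$. Fix a smooth function $\zeta$ which vanishes near $0$ and equals $y^\gamma$ for $y\ge g_{\min}$. Let
\[
I^\alpha F(y)=\frac1{\Gamma(\alpha)}\int_0^y(y-u)^{\alpha-1}F(u)\,du,\qquad I^0F=F,
\]
and for $i\in I_2$ set
\[
Z_i(\delta)=\psi_{\widetilde g(X_i),\delta}(Y_i),\qquad
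\psi_{a,\delta}=\frac1{\Gamma(\gamma+1)}I^{2-\gamma}\big[(\zeta\,\mu_\delta(\cdot-a))''\big].
\]
For $\gamma=1$, $\psi_{a,\delta}$ is the derivative of $\zeta(y)\mu_\delta(y-a)$, just as $(p+1)y^p$ is the derivative of $y\cdot y^p$. The power is thus replaced by a function which is linear near the frontier. Correcting a pilot with a second subsample is a device used for functionals of a support in~\cite{KT,Gay}.

We write $\E_1$ and $\V_1$ for moments given the first half of the sample, and $D_i=(g-\widetilde g)(X_i)$.

\begin{proposition}\label{transf}
For $\gamma\le2$ and $0<\delta\le1$,
\[
\E_1Z_i(\delta)=\mu_\delta(D_i),\qquad \E_1Z_i^2(\delta)\le C\delta^{2-\gamma}(1+|D_i|/\delta)^4 .
\]
\end{proposition}

\begin{proof}
With $g_i=g(X_i)$, (\ref{model}) gives $\E\psi(Y_i)=\Gamma(\gamma+1)g_i^{-\gamma}I^\gamma\psi(g_i)$. The first claim follows from $I^\gamma I^{2-\gamma}=I^2$. The function $(\zeta\mu_\delta(\cdot-a))''$ is bounded by $C/\delta$ on $[0,L]$ and vanishes below $a-2\delta$. Therefore, with $u=|D_i|+2\delta$,
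\[
|Z_i(\delta)|\le C\delta^{-1}u^{2-\gamma}\,\ind\{Y_i\ge g_i-u\},
\]
and this event has probability at most $Cu^\gamma$.
\end{proof}

\section{Conditional bias and variance of $\widehat g_n(x)$}\label{condi}

For $\gamma<2$, let $m$ be the largest integer with $8^mh\le h\vee\tau$, and define
\[
\widehat g_n(x)=\sum_{i\in I_2}w_i(h)\big[\widetilde g(X_i)+Z_i(\eps)\big]
+\sum_{l=1}^m\sum_{i\in I_2}w_i(8^lh)\big[Z_i(2^l\eps)-Z_i(2^{l-1}\eps)\big].
\]
The second sum repairs the rare large errors of the pilot. As in multilevel Monte Carlo~\cite{Giles}, each correction has its own resolution, which avoids a logarithmic loss.

For $\gamma=2$, put $\widehat g_n(x)=\sum_iw_i(h)[\widetilde g(X_i)+\bar Z_i]$, where $\bar Z_i$ is the average of $Z_i(\delta)$ over the powers of two $\delta\in[\eps^{1/2},\eps^{1/4}]$. For $\gamma>2$, put $\widehat g_n(x)=(\gamma+1)\sum_iw_i(h)Y_i$.

\begin{theorem}\label{th1}
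Suppose $H$ holds. With probability tending to one, for all $g\in\mathcal G$,
\[
\big|\E(\widehat g_n(x)/\mathcal X)-g(x)\big|\le Ch^\beta,\qquad
\V(\widehat g_n(x)/\mathcal X)\le\frac C{nh^dp^*}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{design} and Taylor's formula, at the radii in use,
\begin{equation}\label{lp}
\sum_iw_i^2(r)\le\frac C{nr^d},\qquad\Big|\sum_iw_i(r)F(X_i)-F(x)\Big|\le Cr^\beta\|F\|_\beta .
\end{equation}
This settles the case $\gamma>2$, because $(\gamma+1)Y_i$ is bounded with mean $g(X_i)$.

Let $\gamma<2$. We use $\V\widehat g_n(x)=\E\V_1\widehat g_n(x)+\V\E_1\widehat g_n(x)$. By Propositions~\ref{pilot} and~\ref{transf}, the term of level $l\ge0$ has expected conditional variance at most
\[
C\frac{(2^l\eps)^{2-\gamma}}{n(8^lh)^d}\le\frac{C2^{-l}}{nh^dp^*}.
\]
Minkowski's inequality gives $\E\V_1\widehat g_n(x)\le C/(nh^dp^*)$. It remains to study $B=\E_1\widehat g_n(x)-g(x)$.

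If $h>\tau$, then $m=0$ and
\[
B=\Big[\sum_iw_i(h)g(X_i)-g(x)\Big]+\sum_Q\sum_{X_i\in Q}w_i(h)[\mu_\eps(D_i)-D_i].
\]
The first bracket is not random and is $O(h^\beta)$. The sum over $Q$ has $O((h/\tau)^d)$ nonzero terms. They are independent and bounded by $C(\tau/h)^d\eps R_Q$. Hence $|\E B|\le C(h^\beta+\eps)\le Ch^\beta$ and $\V B\le C\eps^2(\tau/h)^d$, as required by~(\ref{ident}).

If $h\le\tau$, all the windows lie in the cell of $x$, so $\sum_iw_i(h)\widetilde g(X_i)=\widetilde g(x)$. Put $z_i=(X_i-x)/\tau$, $F_l=\mu_{2^l\eps}\circ D$, $F_{-1}=0$ and $G_l=F_l-F_{l-1}$. Then
\[
B=F_m(0)-D(0)+\sum_{l=0}^m\Big[\sum_iw_i(8^lh)G_l(z_i)-G_l(0)\Big].
\]
The chain rule and Proposition~\ref{pilot} give $\|G_l\|_\beta\le C2^l\eps(1+R)^{k+1}$. By~(\ref{lp}) in the variable $z$, the $l$-th bracket is at most
\[
C(8^lh/\tau)^\beta\|G_l\|_\beta\le C2^{l(3\beta+1)}h^\beta(1+R)^{k+1}
\]
in absolute value. It vanishes if $l\ge1$ and $2^{l-1}\ge R$, for then $F_l=F_{l-1}=D$. Also, since $8^{m+1}h>\tau$,
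\[
|F_m(0)-D(0)|\le2\eps R\,\ind\{R>2^m\}\le2\eps R^{1+3\beta}8^{-m\beta}\le CR^{1+3\beta}h^\beta .
\]
Thus $|B|\le Ch^\beta(1+R)^{3\beta+k+2}$ and $\E B^2\le Ch^{2\beta}\le C\eps^2$. Both claims follow.

Finally let $\gamma=2$, and put $a=\widetilde g(X_i)$. Then
\[
Z_i(\delta)=\tfrac12\zeta(Y_i)\mu_\delta''(Y_i-a)+O(\ind\{Y_i\ge a-2\delta\}),
\]
and $\PP(Y_i\ge a-2\delta)\le C\delta^2$ by Proposition~\ref{pilot}. The leading terms have bounded second moments. At most one of them is nonzero, since $\mu_\delta''(u)\neq0$ implies $\delta<|u|<2\delta$. Consequently $\E\bar Z_i^2\le C/\log n+C\eps^{1/2}$. Furthermore, for $X_i\in Q$, $|\E_1\bar Z_i-D_i|\le2\eps R_Q\ind\{R_Q>\eps^{-1/2}\}$, whose $L^2$ norm decreases faster than any power of $n$. We conclude with~(\ref{lp}).
\end{proof}

For small $\gamma$ the observations accumulate at the frontier. Divided differences of $g$ can then be estimated much more accurately than its values, and this yields a better estimator.

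\begin{theorem}\label{th2}
Suppose $H$ holds, $h\le\tau$ and $\kappa<d$. There is an estimator $\check g_n(x)$ such that, with probability tending to one, for all $g\in\mathcal G$,
\begin{align*}
\big|\E(\check g_n(x)/\mathcal X)-g(x)\big|&\le Ch^\beta,\\
\V(\check g_n(x)/\mathcal X)&\le C\eps^2(\tau/h)^{\kappa_+}\big(1+\log(\tau/h)\big)^{2+2/\gamma}.
\end{align*}
\end{theorem}

\begin{proof}
Choose $j\in\{1,\dots,k+1\}$ with $\kappa_j=\kappa$. By~(\ref{small}), $d=1$ and $(j+1)\gamma<1$. Let $N$ be the least positive integer with $2^{-N}\tau\le h$. With $z_i=(X_i-x)/\tau$, the blocks
\[
B_l=\{i\in I_2:\ 2^{-l}\le z_i\le\tfrac32\,2^{-l}\},\qquad1\le l\le N+k,
\]
are disjoint, and $\#B_l\ge c\eps^{-\gamma}2^{-l}$ by Proposition~\ref{design}(d).

Select one index $i_l$ in each block, and put $t_l=z_{i_l}$. Let $\mathcal I_lF$ be the value at $0$ of the polynomial of degree at most $k$ interpolating $F$ at $t_l,\dots,t_{l+k}$. Introduce the normalized divided differences
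\[
\nabla_lF=2^{-lj}F[t_l,\dots,t_{l+j}]=\sum_{a=0}^jc_{l,a}F(t_{l+a}).
\]
The nodes involved are of order $2^{-l}$, and so are their mutual distances. Hence $c\le|c_{l,a}|\le C$, and $\mathcal I_l$ has bounded coefficients. By Newton's formula, $\mathcal I_{l+1}F-\mathcal I_lF$ is a bounded multiple of $2^{-l(k+1)}F[t_l,\dots,t_{l+k+1}]$. By the recursion for divided differences, this is a combination of $\nabla_lF,\dots,\nabla_{l+k+1-j}F$ with bounded coefficients. Summing over $l$,
\begin{equation}\label{tele}
\mathcal I_NF=\sum_{l=1}^{k+1}a_lF(t_l)+\sum_{l=1}^{N+k-j}b_l\nabla_lF,
\end{equation}
where $a_l$ and $b_l$ are bounded and depend only on the nodes. Taylor's formula at $0$ and Proposition~\ref{pilot} give, for some $C_1\ge1$,
\begin{equation}\label{dd}
|\mathcal I_ND-D(0)|\le C(1+R)h^\beta,\qquad|\nabla_lD|\le C_1\eps(1+R)2^{-l\beta_j}.
\end{equation}

Put $\Lambda=(AN)^{1/\gamma}$ with $A\geq1$ a large constant, and $s_l=2C_1\Lambda\eps2^{-l\beta_j}$. Note that $\Lambda\eps\to0$. Lemma~\ref{lemU} provides a statistic $\Psi_l$, depending on the pilot and on $Y_{i_l},\dots,Y_{i_{l+j}}$, such that $\E_1\Psi_l=\mu_{s_l}(\nabla_lD)$. Define
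\[
\check g_n(x)=\widetilde g(x)+\mathrm{Av}\Big[\sum_{l=1}^{k+1}a_lZ_{i_l}(\Lambda\eps)+\sum_{l=1}^{N+k-j}b_l\Psi_l\Big],
\]
where Av is the average over all selections of indices.

If $R\le\Lambda$, no truncation is active, and by~(\ref{tele}) the bracket has conditional mean $\mathcal I_ND$. In every case $|\mu_s(u)-u|\le2|u|$, so~(\ref{dd}) yields
\[
|\E_1\check g_n(x)-g(x)|\le C(1+R)\big(h^\beta+\eps\ind\{R>\Lambda\}\big).
\]
For $A$ large, the $L^2$ norm of this bound is at most $C(h^\beta+\eps2^{-N\beta})\le Ch^\beta$. This proves the bias bound, and also $\V\E_1\check g_n(x)\le C\eps^2$.

By Proposition~\ref{transf}, each $\mathrm{Av}[a_lZ_{i_l}(\Lambda\eps)]$ has expected conditional variance at most $C\eps^\gamma(\Lambda\eps)^{2-\gamma}\le C\Lambda^2\eps^2$. Next, $\mathrm{Av}[b_l\Psi_l]$ is an average with bounded weights over $B_l\times\dots\times B_{l+j}$. Tuples with no common index are conditionally independent. Two tuples with exactly $v\ge1$ common indices have covariance at most $Cs_l^{2-v\gamma}$ in absolute value, by Lemma~\ref{lemU}. The proportion of such pairs is at most $C(\eps^{-\gamma}2^{-l})^{-v}$. Therefore
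\[
\V_1\mathrm{Av}[b_l\Psi_l]\le Cs_l^2\sum_{v=1}^{j+1}\big(\eps^{-\gamma}2^{-l}s_l^\gamma\big)^{-v}\le C\Lambda^2\eps^22^{l\kappa_j}.
\]
Minkowski's inequality gives $\E\V_1\check g_n(x)\le CN^2\Lambda^2\eps^22^{N\kappa_+}$.
\end{proof}

\section{Conditional variance of general estimators}\label{general}

The quantity announced in the introduction is
\[
\mathcal V_n(b)=\inf\Big\{\sup_{g\in\mathcal G}\V_g(T/\mathcal X):\ \sup_{g\in\mathcal G}|\E_g(T/\mathcal X)-g(x)|\le b\Big\},
\]
where $T$ ranges over all estimators. The following theorem is our main result.

\begin{theorem}\label{main}
Let $d\ge1$, $\beta>0$, $\gamma>0$, and let $b=b_n\to0$ with $nb^{d/\beta}\to\infty$. The following holds with probability tending to one.
\begin{itemize}
\item[(i)] If (\ref{R}) holds, or if $b\ge\eps$, then
\[
\frac c{nb^{d/\beta}p^*}\le\mathcal V_n(b)\le\frac C{nb^{d/\beta}p^*}.
\]
\item[(ii)] Otherwise, with $\ell=1+\log(\eps/b)$ and $\kappa$ as in~(\ref{kappa}),
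\[
c\,\ell^{-k-2}\,\eps^2(\eps/b)^{\kappa_+/\beta}\le\mathcal V_n(b)\le C\,\ell^{2+2/\gamma}\,\eps^2(\eps/b)^{\kappa_+/\beta}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For the upper bounds, take for $h$ a small multiple of $b^{1/\beta}$. Apply Theorem~\ref{th2} in case (ii) when $\kappa<d$, and Theorem~\ref{th1} in all other cases.

For the lower bounds, let $T$ have bias at most $b$ and variance at most $V<\infty$ on $\mathcal G$. Fix a number $g_0\in(g_{\min},L)$. We use frontiers $g_0e^\theta$ with $\|\theta\|_\beta$ so small that $g_0e^\theta\in\mathcal G$ and $e^\theta\ge1/2$. The data are then
\[
\log(Y_i/g_0)=\theta(X_i)-\eta_i,
\]
where the $\eta_i$ are independent with density $q(u)=\gamma e^{-u}(1-e^{-u})^{\gamma-1}$, $u>0$.

Fix a smooth $\varphi:\R^d\to[0,1]$, equal to $1$ for $|z|\le1/4$ and to $0$ for $|z|\ge1/2$. Let $c_1\le1/g_0$ be a small constant. Let $h$ now be the least number $2^l\tau$, $l\in\mathbb Z$, with $c_1g_0h^\beta\ge8b$. Then $b\le h^\beta\le Cb$, and $H$ holds. The function $\phi(t)=c_1h^\beta\varphi((t-x)/h)$ has norm $O(c_1)$, and the bias constraint gives
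\begin{equation}\label{gap}
\E_{\theta+\phi}T-\E_\theta T\ge\tfrac12g_0c_1h^\beta-2b\ge2b .
\end{equation}
We bound this difference from above in three ways. The Hellinger distance is denoted by $d_H$.

\smallskip\noindent\textit{Case 1: $\gamma\ge2$.} Go from $0$ to $\phi$ in $n$ equal steps. Each step shifts at most $Cnh^d$ observations. By Lemma~\ref{lemS}, consecutive laws satisfy $d_H^2\le Cnh^d(h^\beta/n)^2p^*$, which tends to $0$. Lemma~\ref{lemH}(i) and~(\ref{gap}) give $2b\le Ch^\beta\sqrt{nh^dp^*V}$, which is the claim.

\smallskip\noindent\textit{Case 2: $\gamma<2$ and $b\ge\eps$.} Here $h\ge\tau$. Take a smooth partition of unity $\sum_{\nu\in\mathbb Z^d}\omega(\cdot-\nu)=1$, with $\omega$ supported in $(-1,1)^d$. Put
\[
K=\lceil(h/\tau)^\beta\rceil,\qquad\phi_\nu(t)=\omega\big((t-x)/\tau-\nu\big)\,\phi(t)/K .
\]
At most $C(h/\tau)^d$ of these functions are nonzero. Their supports have bounded overlap, and their derivatives of order $l\le k+1$ are $O(c_1\tau^{\beta-l})$. Thus the sum of any subfamily has norm $O(c_1)$.

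Sort the $\nu$ into $2^d$ classes according to the parities of their coordinates. Within a class the supports are disjoint. We go from $0$ to $\phi$ in $2^dK$ moves, each of which adds all the $\phi_\nu$ of one class. A single $\phi_\nu$ shifts at most $C\eps^{-\gamma}$ observations by $O(c_1\eps)$. By Lemma~\ref{lemS}, the corresponding $d_H^2$ is $O(c_1^\gamma)$, hence at most $1/4$ for $c_1$ small. Applying Lemma~\ref{lemH}(ii) to each move gives
\[
2b\le CK\sqrt{(h/\tau)^dV}.
\]
Since $K\le Cb/\eps$, we get $V\ge c\eps^2(\tau/h)^d$. This is the claim, by~(\ref{ident}).

\smallskip\noindent\textit{Case 3: $\gamma<2$ and $b<\eps$.} Case 2, used with $\eps$ in place of $b$, shows that $V\ge c\eps^2$. This suffices when $\rho=h/\tau$ exceeds any fixed positive constant. So assume that $\rho=2^{-N}$ is small.

For $r\in\{\rho,2\rho,4\rho,\dots,1\}$ and multi-indices $|\alpha|\le k$, define, with $z=(t-x)/\tau$,
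\begin{equation}\label{prior}
\phi_{r,\alpha}(t)=c_1\eps r^\beta(z/r)^\alpha\varphi(z/r),\qquad\theta_\xi=\sum_{r,\alpha}\xi_{r,\alpha}\phi_{r,\alpha}.
\end{equation}
In particular $\phi=\phi_{\rho,0}$. Suppose that all $|\xi_{r,\alpha}|\le1$. The derivatives of order $k+1$ of $\phi_{r,\alpha}$ vanish outside $r/4\le|z|\le r/2$. So those of $\theta_\xi$, taken in $z$, are $O(c_1\eps|z|^{\beta-k-1})$. The integral of $|z|^{\beta-k-1}$ along a segment of length $u$ is at most $Cu^{\beta-k}$, and $\theta_\xi$ vanishes for $|z|\ge1/2$. It follows that $\|\theta_\xi\|_\beta=O(c_1)$ and $|\theta_\xi(x)|\le C\eps$, uniformly in $N$.

Let the $\xi_{r,\alpha}$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $P_0$ and $P_1$ be the resulting mixture laws of the data under $\theta_\xi$ and $\theta_\xi+\phi$. Under each of them, the variance of $T$ is at most $V+C\eps^2\le CV$. By~(\ref{gap}), the two means of $T$ differ by at least $2b$. Proposition~\ref{hell} in Appendix~I states that
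\[
d_H^2(P_0,P_1)\le CN^{k+2}\rho^{2\beta+\kappa},
\]
and that the factor $N^{k+2}$ can be dropped under~(\ref{R}), in which case $\kappa=d$. Since $2\beta+\kappa\ge d$, this distance is below $1/2$ for small $\rho$. Lemma~\ref{lemH}(i) gives $V\ge cb^2/d_H^2(P_0,P_1)$. As $b\asymp\eps\rho^\beta$, $N\le C\ell$ and $V\ge c\eps^2$, the lower bounds in (i) and (ii) follow.
\end{proof}

\begin{remark}
The range of $b$ is essentially the largest possible. If $nb^{d/\beta}\to0$, then with probability tending to one the support of $\phi$ contains no design point. By~(\ref{gap}), no estimator then has conditional bias at most $b$.
\end{remark}

\begin{remark}
Theorem~\ref{main} gives orders of magnitude and not constants, and the logarithmic gap in (ii) is left open. The estimators use $\beta$, $\gamma$ and the bounds defining $\mathcal G$. The lower bounds concern the worst case over $\mathcal G$.
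\end{remark}

\section{Examples}\label{examples}

\noindent\textit{The uniform case.} Let $d=\gamma=1$ and $\beta=k+1$. A positive $C_{k+1}$ frontier coincides near $x$ with an element of some class $\mathcal G$, and Theorem~\ref{main} reads
\[
\mathcal V_n(b)\asymp n^{-(2k+3)/(k+2)}\,b^{-1/(k+1)}.
\]
In~\cite{GJ09} it is assumed that $hp\to0$ and $(p/nh)\log^2(nh)\sim(hp)^{2k+2}$. Multiplying the latter relation by $hp$ shows that $p=o(\sqrt n)$. At the bias level $b=h(hp)^k$, the variance bound $1/(nhp)$ of~\cite{GJ09} equals $1/(n(bp)^{1/(k+1)})$. Its ratio to $\mathcal V_n(b)$ is of order $p^*p^{-1/(k+1)}$, which tends to infinity for every $k$. For local linear fitting this ratio grows faster than $n^{5/12}$.

\medskip\noindent\textit{Sharp frontiers.} Let $d=1$, $\beta=2$ and $b\le\eps$. Up to logarithms, $\mathcal V_n(b)$ is $\eps^2(\eps/b)^{\kappa_+/2}$, with four regimes:
\[
\begin{array}{c|cccc}
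\gamma&(0,1/6]&[1/6,1/4]&[1/4,1/2]&[1/2,2)\\\hline
\kappa_+&0&6\gamma-1&2\gamma&1
\end{array}
\]
In the first regime, the bias can be brought from $\eps=n^{-2/(2\gamma+1)}$ down to almost $n^{-2}$, while the variance stays within a logarithmic factor of $\eps^2$.

\section*{Appendix I: Hellinger distance between the mixtures}

We use $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex, subadditive over products, and does not increase under measurable maps.

\begin{proposition}\label{hell}
In Case 3 above, $d_H^2(P_0,P_1)\le CN^{k+2}\rho^{2\beta+\kappa}$. If~(\ref{R}) holds, then $d_H^2(P_0,P_1)\le C\rho^{2\beta+d}$.
\end{proposition}

\begin{proof}
\textit{Step 1: reduction to a least squares problem.} Attach to each $\eta_i$, independently, a label $S_i$ as in Lemma~\ref{lemS}, and condition on the labels. For any vector $a$,
\[
\theta_\xi(X_i)+\phi(X_i)-\eta_i=\theta_{\xi+a}(X_i)-\big[\eta_i-(\phi-\theta_a)(X_i)\big].
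\]
The shift $\phi$ can thus be shared between $\xi$ and $\eta$, as in the proof of Stam's inequality~\cite{Stam}. The square root of the density of $\xi_{r,\alpha}$ is Lipschitz with compact support, so shifting $\xi$ by $a$ costs at most $C|a|^2$ in $d_H^2$. By Lemma~\ref{lemS} and convexity,
\[
d_H^2(P_0,P_1)\le C\,\E\mathcal K,\qquad
\mathcal K=\inf_a\Big\{|a|^2+\sum_i\frac{(\phi-\theta_a)^2(X_i)}{S_i^2}\Big\}.
\]

Put $z_i=(X_i-x)/\tau$ and $s_i=S_i/\eps$. Only the indices with $|z_i|\le1$ matter. For these, let $r_i$ be the least power of two not smaller than $|z_i|\vee\rho$, and put $W=\{i:r_i=\rho\}$. Proposition~\ref{design}(a) and Lemma~\ref{lemS} give
\begin{equation}\label{count}
\#\{i:r_i\le r\}\le C\eps^{-\gamma}r^d,\qquad\PP(s_i\le s)\le C\eps^\gamma s^\gamma .
\end{equation}
Since $\gamma<2$, we have $\E(1\wedge s_i^{-2})\le C\eps^\gamma$. So $\Xi=1+\sum_i(1\wedge s_i^{-2})$ has bounded expectation, even conditionally on any $k+2$ given labels.

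Let $\mathcal A=\{s_i\le1\text{ for some }i\in W\}$. Outside $\mathcal A$, the choice $a=0$ gives $\mathcal K\le C\rho^{2\beta}\sum_{i\in W}(1\wedge s_i^{-2})$. Hence
\begin{equation}\label{offA}
\E(\mathcal K\ind_{\mathcal A^c})\le C\rho^{2\beta+d},\qquad\E(\Xi\ind_{\mathcal A})\le C\rho^d .
\end{equation}

\textit{Step 2: selection of the points to be interpolated.} List the indices by nondecreasing $r_i$, and fix a power of two $\lambda\le1$. Let $i_0$ be the first index of $W$ with $s_i\le\lambda$. If there is none, call $\lambda$ \textit{good}. Otherwise continue along the list. Once $i_0,\dots,i_{m-1}$ have been selected, $i_m$ is the next index such that
\begin{equation}\label{select}
s_i\le\lambda\prod_{l=1}^{m-1}(r_i/\rho_l),\qquad\text{where }\rho_l=r_{i_l}.
\end{equation}
Stop when $i_{k+1}$ is selected or when the list ends. Let $i_J$ be the last selected index, and put
\[
\lambda_j=\prod_{l=1}^j\rho_l^{\beta_l-\beta_{l-1}},\qquad0\le j\le J .
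\]
Call $\lambda$ good if $\lambda\le\lambda_J$, and \textit{bad} otherwise. Every $\lambda\le\rho^\beta$ is good. We claim that
\begin{equation}\label{good}
\lambda\text{ good}\quad\Longrightarrow\quad\mathcal K\le C\rho^{2\beta}\lambda^{-2}\,\Xi .
\end{equation}

If $i_0$ does not exist, take $a=0$ and use $\lambda/s_i\le1\wedge s_i^{-1}$ on $W$. Otherwise put $\bar r=\rho_{k+1}$ if $J=k+1$, and $\bar r=1$ if $J\le k$. If $\bar r=\rho$, then $\lambda\le\rho^\beta$, and $\theta_a=\phi$ gives $\mathcal K\le1$, which is enough. So let $\bar r\ge2\rho$, and set
\[
\Pi(r)=\prod_{l=1}^{J\wedge k}(1\vee r/\rho_l).
\]
Then $\Pi(\bar r)=\bar r^\beta/\lambda_J\le\bar r^\beta/\lambda$. Lemma~\ref{lemP} provides a polynomial $P$ of degree at most $k$ such that $|P(z)|\le C\Pi(|z|)$, and $P(z_i)=\varphi(z_i/\rho)$ for $i=i_0,\dots,i_{J\wedge k}$. Choose $a$ so that
\[
\theta_a=c_1\eps\rho^\beta P(z)\varphi(z/\bar r).
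\]
By~(\ref{prior}) and equivalence of norms, $|a|\le C\rho^\beta\bar r^{-\beta}\Pi(\bar r)\le C\rho^\beta/\lambda$. The residuals are of three kinds.
\begin{itemize}
\item At $i_0,\dots,i_{J\wedge k}$ we have $\theta_a=\phi$, since $\varphi(\cdot/\bar r)=1$ on the support of $\varphi(\cdot/\rho)$.
\item If $J=k+1$, then $i_{k+1}$ and all later indices satisfy $|z_i|>\bar r/2$. Both functions vanish there.
\item Any other index was examined and rejected. Thus $s_i>\lambda\Pi(r_i)$, while $\lambda\Pi(r_i)\le\lambda\Pi(\bar r)\le1$. Therefore
\[
|\phi-\theta_a|(X_i)/S_i\le C\rho^\beta\Pi(r_i)/s_i\le C\rho^\beta\lambda^{-1}(1\wedge s_i^{-1}).
\]
\end{itemize}
This proves~(\ref{good}).

\textit{Step 3: the bad thresholds.} The largest good $\lambda$ is either $1$ or half a bad one. By~(\ref{offA}) and~(\ref{good}),
\[
\E\mathcal K\le C\rho^{2\beta}\Big(\rho^d+\sum_\lambda\lambda^{-2}\,\E(\Xi\,\ind\{\lambda\text{ bad}\})\Big).
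\]
If $\lambda$ is bad, then $\lambda_j<\lambda\le\lambda_{j-1}$ for some $1\le j\le k+1$. There are then distinct indices $i_0,\dots,i_j$, with radii $\rho\le\rho_1\le\dots\le\rho_j$, which satisfy $s_{i_0}\le\lambda$ and~(\ref{select}). We take a union bound over such tuples, using~(\ref{count}), the independence of the labels and the conditional bound on $\E\Xi$. The sum over $\lambda$ is at most $C\Sigma$, where
\[
\Sigma=\sum_{j=1}^{k+1}\ \sum_{\rho\le\rho_1\le\dots\le\rho_j\le1}\ \sum_{\lambda_j<\lambda\le\lambda_{j-1}}
\rho^d\,\lambda^{(j+1)\gamma-2}\prod_{m=1}^j\rho_m^{\,d+\gamma(2m-j-1)}
\]
and the $\rho_m$ and $\lambda$ run over powers of two.

Write $\rho_m=\rho^{u_m}$ and $\lambda=\lambda_{j-1}\rho^{(\beta_j-\beta_{j-1})u_{j+1}}$. Then $u$ belongs to the simplex $1\ge u_1\ge\dots\ge u_{j+1}\ge0$, and the summand is $\rho^{\Phi(u)}$ with $\Phi$ affine. Consider the vertex made of $v$ ones followed by zeros. Using $\sum_{m\le v}(2m-j-1)=v(v-j)$ for $v\le j$, we find there
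\[
\Phi=\begin{cases}\kappa_v&\text{if }0\le v\le j-1,\\ \kappa_{j-1}+d+(j-1)\gamma&\text{if }v=j,\\ \kappa_j&\text{if }v=j+1.\end{cases}
\]
Hence $\Phi\ge\kappa$ on the simplex. There are at most $CN^{k+2}$ summands and $\kappa\le d$, so the first bound follows.

Under~(\ref{R}), $\Phi$ equals $d$ at the origin and exceeds $d$ at all other vertices. Thus $\Phi(u)\ge d+cu_1$, and each summand is at most $\rho^d\rho_1^c$. At most $C(l+1)^{k+1}$ summands have $\rho_1=2^{-l}$, so $\Sigma\le C\rho^d$.
\end{proof}

\section*{Appendix II: Auxiliary results}

The first lemma constructs the statistics of Theorem~\ref{th2} by Fourier deconvolution. Its building block is a series of power transforms.

\begin{lemma}\label{lemU}
Let $(j+1)\gamma<1$. Let $Y_0,\dots,Y_j$ be independent, distributed as in~(\ref{model}) with endpoints $g_0,\dots,g_j\in[g_{\min},L]$. Let $c\le|c_a|\le C$, $t\in\R$ and $0<s\le1$. There is a real statistic $\Psi$, whose definition does not involve the endpoints, such that $\E\Psi=\mu_s(\sum_ac_ag_a-t)$ and, for every set $E$ of $v\ge1$ indices,
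\[
\E\big[\E(\Psi/Y_a,\,a\in E)^2\big]\le Cs^{2-v\gamma}.
\]
\end{lemma}

\begin{proof}
A decreasing density on $(0,1)$ bounded by $Cu^{\alpha-1}$, with $0<\alpha<1$, has characteristic function $O((1+|y|)^{-\alpha})$. To see this, split the integral at $1/|y|$ and apply the second mean value theorem.

We have $\E Y_a^p=g_a^p\,p!/(\gamma+1)_p$ for every integer $p\ge0$, where $(\cdot)_p$ is the rising factorial. Kummer's function ${}_1F_1(\gamma+1;1;z)=\sum_p(\gamma+1)_pz^p/p!^2$ equals $e^z\,{}_1F_1(-\gamma;1;-z)$, see \cite[13.1.27]{AS}. Hence, with $A(y)={}_1F_1(-\gamma;1;-\ii y)$,
\begin{equation}\label{kummer}
\E\big[e^{\ii\omega Y_a}A(\omega Y_a)\big]=e^{\ii\omega g_a},\qquad\omega\in\R .
\end{equation}
By \cite[13.2.1]{AS}, $A'(y)=\ii\gamma\,{}_1F_1(1-\gamma;2;-\ii y)=\ii\gamma\,\E e^{-\ii yB}$, where $B$ has the Beta$(1-\gamma,1+\gamma)$ law. Thus $|A'(y)|\le C(1+|y|)^{\gamma-1}$ and $|A(y)|\le C(1+|y|)^\gamma$.

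Write $\mu(u)=\int\widehat\mu(\omega)e^{\ii\omega u}d\omega$, with $\widehat\mu$ in the Schwartz class, and define
\[
\Psi=s\int\widehat\mu(\omega)\,e^{\ii\omega(\sum_ac_aY_a-t)/s}\prod_{a=0}^jA(\omega c_aY_a/s)\,d\omega .
\]
This is real by conjugate symmetry, and~(\ref{kummer}) gives its mean. Again by~(\ref{kummer}), the conditional expectation equals $s\int e^{\ii\omega U/s}G(\omega)\,d\omega$, where
\[
U=\sum_{a\in E}c_aY_a+\sum_{a\notin E}c_ag_a-t,\qquad G(\omega)=\widehat\mu(\omega)\prod_{a\in E}A(\omega c_aY_a/s).
\]
Each factor of the product is bounded by $Cs^{-\gamma}(1+|\omega|)^\gamma$, and its derivative by $Cs^{-\gamma}|\omega|^{\gamma-1}$. So $\int(|G|+|G'|)\le Cs^{-v\gamma}$. An integration by parts bounds the conditional expectation by $Cs^{1-v\gamma}/(1+|U|/s)$.

The variables $1-Y_a/g_a$ have density $\gamma u^{\gamma-1}$, so $|\E e^{\ii\omega U}|\le C(1+|\omega|)^{-v\gamma}$. Since $v\gamma<1$, Esseen's concentration inequality~\cite{Ess} gives
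\[
\sup_y\PP(|U-y|\le s)\le Cs\int_{-1/s}^{1/s}|\E e^{\ii\omega U}|\,d\omega\le Cs^{v\gamma}.
\]
Summing over intervals of length $s$, we get $\E(1+|U|/s)^{-2}\le Cs^{v\gamma}$, which completes the proof.
\end{proof}

Part (i) of the next lemma is a known inequality, see \cite[Lemma~2.1]{DSH}. Part (ii) combines it with Russo's differentiation formula~\cite{Russo}.

\begin{lemma}\label{lemH}
(i) If $d_H(P,P')\le1/2$ and $T$ has standard deviations $\sigma,\sigma'$ under $P,P'$, then $|\E_PT-\E_{P'}T|\le2d_H(P,P')(\sigma+\sigma')$.

(ii) For $\omega\in\{0,1\}^m$, let $P_\omega=P_*\otimes\bigotimes_{\nu=1}^mP_{\nu,\omega_\nu}$, where $d_H(P_{\nu,0},P_{\nu,1})\le1/2$. If $\V_\omega T\le V$ for all $\omega$, then $|\E_{(1,\dots,1)}T-\E_{(0,\dots,0)}T|\le\pi\sqrt{mV}$.
\end{lemma}

\begin{proof}
(i) Let $\Delta$ be the absolute difference of the means, and center $T$ at their midpoint. The Cauchy--Schwarz inequality gives $\Delta\le d_H(P,P')(\sigma+\sigma'+\Delta)$.

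(ii) Let $T_\nu$ be obtained from $T$ by integrating out, under $P_\omega$, all the blocks except the $\nu$-th. This function does not depend on $\omega_\nu$. Let $\sigma_\nu^2(\omega)$ be its variance under $P_\omega$. The centered $T_\nu$ are projections of $T$ on orthogonal subspaces, so $\sum_\nu\sigma_\nu^2(\omega)\le V$.

Let $\sigma_{\nu,0},\sigma_{\nu,1}$ be the values of $\sigma_\nu$ when $\omega_\nu$ is set to $0$ and to $1$, and let $\Delta_\nu$ be the corresponding increment of $\E_\omega T$. By (i) applied to $T_\nu$, for $0<u<1$,
\[
\Delta_\nu^2\le(\sigma_{\nu,0}+\sigma_{\nu,1})^2\le\frac{(1-u)\sigma_{\nu,0}^2+u\sigma_{\nu,1}^2}{u(1-u)}.
\]
Denote by $\langle\cdot\rangle_u$ the average over independent Bernoulli$(u)$ coordinates. Then $\sum_\nu\langle\Delta_\nu^2\rangle_u\le V/(u(1-u))$, and
\[
\Big|\frac d{du}\langle\E_\omega T\rangle_u\Big|=\Big|\sum_\nu\langle\Delta_\nu\rangle_u\Big|\le\sqrt{\frac{mV}{u(1-u)}}.
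\]
Integration over $(0,1)$ gives the result.
\end{proof}

The next lemma shows that the errors become regular once their order of magnitude is revealed.

\begin{lemma}\label{lemS}
A variable $\eta$ with density $q$ can be coupled with a label $S\in\{2^{-l}:l\ge0\}$ so that $\PP(S\le s)\le Cs^\gamma$ for all $s>0$ and, given $S$, the laws of $\eta$ and $\eta+u$ satisfy $d_H^2\le Cu^2/S^2$. Unconditionally, for $|u|\le1/2$, $d_H^2$ is at most $C|u|^\gamma$ if $\gamma<2$, $Cu^2\log(1/|u|)$ if $\gamma=2$, and $Cu^2$ if $\gamma>2$.
\end{lemma}

\begin{proof}
Let $\chi(y)=\cos(\frac\pi2\log_2y)\ind\{1/2\le y\le2\}$. Put $\chi_0(y)=\chi(y\wedge1)$ and $\chi_l(y)=\chi(2^ly)$ for $l\ge1$. Then $\sum_l\chi_l^2=1$ on $(0,\infty)$, and we set $\PP(S=2^{-l}/\eta)=\chi_l^2(\eta)$.

Both $p_l=\int q\chi_l^2$ and the $q$-mass of the support of $\chi_l$ are of order $2^{-l\gamma}$. The square root $\chi_l\sqrt{q/p_l}$ of the conditional density is absolutely continuous on $\R$. On its support, $|\chi_l'|+|q'/q|\le C2^l$. So its derivative has $L^2$ norm at most $C2^l$, which gives the conditional bound. By convexity, the unconditional $d_H^2$ is at most $\E(2\wedge Cu^2S^{-2})$, and summing over $l$ gives the last claim.
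\end{proof}

The last lemma rests on an elementary form of Kergin interpolation~\cite{Ker}.

\begin{lemma}\label{lemP}
Let $0\le j\le k$ and $z_0,\dots,z_j\in\R^d$, with $|z_0|\le\rho$. There is a polynomial $P$ of degree at most $j$ such that $P(z_l)=\varphi(z_l/\rho)$ for all $l$, and
\[
|P(z)|\le C\prod_{l=1}^j\Big(1\vee\frac{|z|}{|z_l|\vee\rho}\Big),\qquad z\in\R^d .
\]
\end{lemma}

\begin{proof}
A smooth function $G$ can be interpolated at any $m$ points $u_1,\dots,u_m$ of the closed unit ball by a polynomial of degree less than $m$, with coefficients bounded by $C\|G\|_{C^{m-1}}$. Indeed, write
\[
G(u)=G(u_1)+\sum_{\nu=1}^d(u-u_1)_\nu\int_0^1\partial_\nu G(u_1+t(u-u_1))\,dt,
\]
and interpolate each integral at $u_2,\dots,u_m$ by induction.

Now let $Q(z)=\prod_{|z_l|>\rho}(1-\langle z,z_l\rangle/|z_l|^2)$. Each factor lies in $[1/2,3/2]$ when $|z|\le\rho/2$. Hence $G(u)=\varphi(u)/Q(\rho u)$, extended by $0$ outside the support of $\varphi$, satisfies $\|G\|_{C^k}\le C$. Let $P_G$ interpolate $G$ as above at the points $z_l/\rho$ with $|z_l|\le\rho$. Then $P(z)=Q(z)P_G(z/\rho)$ has the required properties.
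\end{proof}

\end{document}
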